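# Cube Root Asymptotics for Perimeter Penalties and Total Variation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the planar set that maximizes an empirical excess mass or classification score, less $\gamma_n$ times its Euclidean perimeter. The observations are independent and identically distributed, have bounded responses, and are blurred only at the scale $n^{-1/2}$ of their spacing. The penalty satisfies $n^{-1/2+\alpha}\le\gamma_n=O(n^{-2/7})$ for some $\alpha>0$. Near a point where the underlying law is smooth and nondegenerate and the signal has nonzero gradient, the boundary has an explicit curvature bias and fluctuations of exact order $n^{-1/3}\gamma_n^{-1/6}$. Their limit is a stationary process free of parameters. The same process gives the pointwise limit law for total variation regularization of the blurred data. Formally it is the arg max, over curves, of white noise minus a quadratic form, a problem whose discretized maxima are known to diverge. We prove that the maximizers nevertheless converge, to the same limit for three regularizations. In particular, minimizing curves in a Brownian potential have a scaling limit along dyadic meshes.

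*Key words and phrases.* Arg max, excess mass, maximum score, total variation denoising, Brownian potential, universality.

## 1. Introduction

Kim and Pollard (1990) explained why estimators that maximize a criterion with a sharp edge, such as Chernoff's (1964) mode and Manski's (1975) maximum score estimator, converge at rate $n^{-1/3}$. The rescaled criterion converges to a Gaussian process with quadratic drift, and the arg max follows it. Their edges depend on finitely many parameters. Berthet and Einmahl (2022) carried the argument to classes of convex sets that remain compact after an $n^{1/3}$ magnification. For richer classes, Hartigan (1987), Polonik (1995), Tsybakov (1997) and Mammen and Tsybakov (1999) studied consistency and rates.

A simple way to free the edge from any model is to maximize over all sets and charge for perimeter. The resulting sets are also the level sets of the total variation estimator of Rudin, Osher and Fatemi (1992). On the line, pointwise limits for that estimator go back to Mammen and van de Geer (1997). In the plane there are risk bounds for lattice versions [Hütter and Rigollet (2016), Chatterjee and Goswami (2021)] and consistency results for level lines [Chambolle, Duval, Peyré and Poon (2017)]. We know of no limit distribution for the sets or for the function. This paper provides both.

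Let $(\xi_i,Y_i)$ be independent and identically distributed in $\mathbb R^2\times[-1,1]$. Fix a bounded probability density $K$ supported by the unit disc, and put
$$f_n(\xi)=\sum_{i\le n}Y_iK\big(\sqrt n(\xi-\xi_i)\big),\qquad \Gamma_n(A,t)=\int_A(f_n-t)-\gamma_n\operatorname{Per}(A).$$
The integral is $n^{-1}\sum Y_i\mathbf 1\{\xi_i\in A\}-t|A|$ with each observation spread over a disc of radius $n^{-1/2}$. Some blur is needed, for otherwise a set of tiny perimeter could capture all the positive responses. This blur is much smaller than the error of the estimator, so the edge remains sharp. Call $A$ a *local maximizer* in a disc if no change within a compact subset of the disc increases $\Gamma_n$.

Write $\rightsquigarrow$ for convergence in distribution, as defined by Kim and Pollard, under uniform convergence on compacta.

**1.1. Main theorem.** *Suppose that*

(i) *near a point $\xi_0$ the observations have law $d\xi\,p_\xi(dm)$, with $\xi\mapsto p_\xi$ Lipschitz in total variation;*

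(ii) *$f(\xi)=\int m\,p_\xi(dm)$ is three times continuously differentiable near $\xi_0$, and both $\beta=|\nabla f(\xi_0)|$ and $v=\int m^2p_{\xi_0}(dm)$ are positive;*

(iii) *$n^{-1/2+\alpha}\le\gamma_n=O(n^{-2/7})$ for some $\alpha>0$.*

*Take orthonormal coordinates $(x,y)$ at $\xi_0$, with the $y$ axis along $-\nabla f(\xi_0)$. Write the level curve of $f$ through $\xi_0$ as $y=-\frac12\kappa x^2+O(|x|^3)$. Put*
$$L_n=(\gamma_n/\beta)^{1/2},\qquad \sigma_n=(v/n)^{1/3}\gamma_n^{-1/6}\beta^{-1/2}.$$
*Let $t_n=f(\xi_0)+O(\sigma_n)$ be nonrandom, and let $A_n$ be any local maximizer of $\Gamma_n(\cdot,t_n)$ in a fixed disc about $\xi_0$. Then, with probability tending to one, $A_n$ agrees almost everywhere in the square $|x|,|y|\le L_n\log n$ with the region below the graph of a continuous function $\hat g_n$, and*
$$\sigma_n^{-1}\Big[\hat g_n(L_nx)+\tfrac12\kappa L_n^2x^2+\frac{t_n-f(\xi_0)+\kappa\gamma_n}{\beta}\Big]\rightsquigarrow\zeta(x),$$
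*where $\zeta$ is the process of Theorem 1.2.*

Let $W$ be white noise on $\mathbb R^2$. Write $W_I(g)$ for its integral over the region between the axis and the graph of $g$ above the interval $I$, counted negatively where $g<0$.

**1.2. Theorem.** *For $T=1,2,4,\dots$ let $\zeta_{T,m}$ maximize*
$$W_{[-T,T]}(g)-\tfrac12\int(g'^2+g^2)$$
*over the continuous functions that vanish outside $[-T,T]$ and are linear between consecutive multiples of $2^{-m}$. As $m\to\infty$ and then $T\to\infty$, $\zeta_{T,m}$ converges in probability, uniformly on compacta, to a stationary process $\zeta$. The law of $\zeta(0)$ is symmetric, has all moments and has a square integrable density.*

Each $\zeta_{T,m}$ is a finite-dimensional arg max of the Kim–Pollard type. It is almost surely unique by their Lemma 2.6.

**1.3. Corollary.** *Assume (i) to (iii). Let $\hat u_n$ minimize $\frac12\int(u-f_n)^2+\gamma_n\int|Du|$ on a bounded Lipschitz domain containing $\xi_0$. Define $\hat u_n(\xi_0)$ as the upper limit of its averages over discs shrinking to $\xi_0$. Then*
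$$\frac{\hat u_n(\xi_0)-f(\xi_0)+\kappa\gamma_n}{\beta\sigma_n}\rightsquigarrow\zeta(0).$$

The closest earlier work is probabilistic. Otto, Palmieri and Wagner (2025) studied a lattice form of the problem in Theorem 1.2, without the $g^2$ term. They proved that the maximum grows like the logarithm of the number of knots, and that the maximizers are tight. Related bounds are due to Dembin, Elboim, Hadas and Peled (2024) and Dembin, Elboim and Peled (2025). The divergence itself appears in Leighton and Shor (1989) and Ding and Wirth (2023).

Section 2 adapts the shearing, concentration and counting ideas of the first three papers to a setting that includes Poisson noise. Section 3 contains the main new step, which is that there is only one subsequential limit. Its plan resembles Gwynne and Miller's (2021) uniqueness proof for the Liouville quantum gravity metric, and it uses a local modification in the manner of van den Berg and Kesten (1993). Section 4 deduces convergence of maximizers, including those of Otto, Palmieri and Wagner. The main theorem is proved at the end of Section 5, and Section 6 gives examples.

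A rough calculation shows both the rate and the difficulty. A bump of length $l$ and height $h$ in the boundary collects noise of order $(vlh/n)^{1/2}$. It costs $\beta h^2l$ in signal and $\gamma_nh^2/l$ in perimeter. The three terms balance at $l=L_n$ and $h=\sigma_n$. But noise and perimeter also balance at every smaller $l$, provided $h/l=\sigma_n/L_n$. Every dyadic scale down to the blur therefore contributes equally to the maximum. There is no limiting criterion with a finite maximum to which a continuous mapping theorem could be applied. We must show that the small scales add the same constant to all serious competitors.

## 2. Paths in a random potential

The positive constants $C,c$ may change from line to line. They never depend on the cutoff introduced below. Put $\|V\|_\psi=\sup_{p\ge1}\|V\|_p/p$. The letter $\Xi$ denotes a random variable, also changing from line to line, with $\Xi\ge1$ and $\|\Xi\|_\psi\le C$. If $\|V_i\|_\psi\le\Theta$ for $i=1,2,\dots$, a union bound gives
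$$|V_i|\le\Theta(\Xi+C\log i)\quad\text{for all }i.\tag{2.1}$$
A dyadic interval of *level* $k\ge0$ has the form $[j2^{-k},(j+1)2^{-k}]$. We write $\|g\|$, or $\|g\|_I$, for the supremum norm.

We use three models. Each has a *cutoff* $a=2^{-m}$, a space of *paths*, and a noise $N_I(g)$.

* *Polygonal model.* Paths are continuous, and linear between multiples of $a$. The noise is $W_I(g)$.
* *Lattice model.* The paths are the same, but in $W_I(g)$ the path is replaced by the step function given by its value at the preceding knot. This is the model of Otto, Palmieri and Wagner.
* *Poisson model.* Paths are absolutely continuous with $g'\in L^2$. Take Poisson points of intensity $\varepsilon^{-2}$, where $a/2<\varepsilon\le a$. Give them independent, identically distributed marks, with second moment one and bounded by a fixed constant. Let $\nu$ be $\varepsilon$ times the centered marked counting measure, and define $\nu_I$ like $W_I$. The noise is $\int[\nu_I(g-u)-\nu_I(-u)]\,\pi(du)$, where the probability $\pi$ has a bounded density with compact support.

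A sequence of models is *fine* if $a\to0$ and the supports of $\pi$ shrink to $0$.

In each model the noise over disjoint dyadic intervals of length at least $a$ is independent. Dividing $x$, $y$ and $N$ by a power of two $l\ge a$ gives a model of the same kind with cutoff $a/l$. For each fixed path $\phi$, the *sheared* noise
$$N_I(g+\phi)-N_I(\phi)\quad\text{has the same joint law as }N_I(g).\tag{2.2}$$

We need some standard bounds. Let $I=[0,1]$ and $r\ge a$. Take the supremum of $|N_I(g)|$ over paths that are linear on each half of $I$ and have $\|g\|\le r$. Its mean is at most $C\sqrt r$, by Dudley's bound or by the maximal inequality for VC classes [Kim and Pollard (1990), 3.1]. It exceeds its mean by $u$ with probability at most $\exp(-cu^2/(r+au))$, by Gaussian concentration or its Poisson analogue [Wu (2000)]. Hence, for all paths linear on each half,
$$|N_I(g)|\le\Xi+C\|g\|.\tag{2.3}$$
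If $a=1$, then (2.3) holds for all paths; in the Poisson case, count the points. It follows that the suprema below are attained and have all moments. By the functional central limit theorem for VC classes, along a fine sequence the $N_I$, restricted to lines, converge jointly in distribution to the $W_I$.

The *chord* of a path over $I$ is the line with the same end values. Put
$$H_I(g)=N_I(g)-\tfrac12\int_Ig'^2,\qquad R_I(\ell)=\max\{H_I(g)-H_I(\ell):g\text{ has chord }\ell\}.$$
The mean $\mu(|I|)$ of $R_I(\ell)$ does not depend on the line $\ell$. The *deficit* of $g$ on $I$ is the amount by which it misses this maximum. It can only decrease on passing to a subinterval.

For dyadic $J$, let $\tau_J$ be the tent of height one over $J$. Let $b_J(g)$ be the height of $g$ above its chord at the midpoint of $J$. On $[0,1]$ put $\|g\|_*=\sup_J|b_J(g)|\,|J|^{-1/4}$. The expansion in tents shows that $g$ minus its chord is Hölder of order $1/4$, with constant $C\|g\|_*$.

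**2.4. Lemma.** *Let $I=[0,1]$. Every path with zero end values and deficit $d$ satisfies $\|g\|_*^2\le\Xi+Cd$. Moreover $\|R_I(0)-\mu(1)\|_p\le C(p^{3/4}+ap)$.*

*Proof.* Write $R=R_I(0)$ and $F_p=\|R-\mu(1)\|_p$. Take a dyadic $J$ for which $\tau_J$ is a path, and an integer $j\ne0$. Put $b=j|J|^{1/4}$, $u=b^2/|J|$ and $\phi=b\tau_J$.

If $b_J(g)/b\ge1$, then $\frac12\int g'^2\ge\frac12\int(g-\phi)'^2+2u$. Thus $H_I(g)\le R^\phi+N_I(\phi)-2u$, where $R^\phi$ is $R$ computed from the sheared noise. The variable
$$U=(R^\phi-R+N_I(\phi)-u/2)^+$$
has $\|U\|_q\le2F_q+Cq$, by (2.2) and Bernstein's inequality. Let $U^*$ be the supremum of $U\mathbf 1\{U\ge u/2\}$ over all $J$ and $j$. The deficit of $g$ is at least $u-U^*$. When $\|g\|_*>2$ we can arrange $|j|\ge\|g\|_*/4$, so
$$\|g\|_*^2\le C(1+U^*+d).$$
Since $\sum_{J,j}u^{-3}<\infty$, we also have $\mathbb E(U^*)^q\le C(2F_{q+3}+Cq)^{q+3}$ for $q\ge1$.

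Let $S$ be the largest $\|g\|$ among paths whose deficit is at most twice the largest possible weight of a Poisson point. In the Gaussian models use deficit zero. Then $S^2\le C(1+U^*)$.

Adding a point at $(x,y)$ changes $R$ by at most $C\varepsilon\chi(y)$, where $0\le\chi\le1$ and $\int\chi=2S$. This is because the maximizers before and after the addition both have norm at most $S$. In the Gaussian models the Malliavin derivative of $R$ is bounded by $\mathbf 1\{|y|\le S\}$.

Reveal the noise from left to right. The Clark–Ocone formula [for Poisson noise, Last and Penrose (2011)] represents $R-\mu(1)$ as a martingale. Its jumps are at most $Ca$, and its predictable variation is at most $C\int_0^1\mathbb E(S\mid\mathscr F_x)\,dx$. The Rosenthal–Burkholder inequality [Pinelis (1994), Theorem 4.1] gives
$$F_p\le C\sqrt p\,\|S\|_{p/2}^{1/2}+Cap.\tag{2.5}$$
For $p\ge12$, take $q=p/4$ above to get $\|S\|_{p/2}\le C(F_p+p)$. Then (2.5) forces $F_p\le Cp$. Hence $\|U^*\|_\psi\le C$ and $\|S\|_{p/2}\le C\sqrt p$. A second use of (2.5) completes the proof. □

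**2.6. Lemma.** *For $I=[0,1]$ and $a\le r\le1$,*
$$\omega(r):=\Big\|\sup_{\|\ell\|\le r}|R_I(\ell)-R_I(0)|\Big\|_\psi\le Cr^{1/4}.$$

*Proof.* For $|J|=l$ define
$$O_J(\ell_0)=l^{-1}\sup_{\|\ell-\ell_0\|_J\le l}\big(|N_J(\ell)-N_J(\ell_0)|+|R_J(\ell)-\mu(l)|\big).$$
Its norm $\Theta(l)=\|O_J(\ell_0)\|_\psi$ does not depend on $\ell_0$. At the cutoff, (2.3) gives $\Theta(a)\le C_0$ for a constant $C_0$.

Let $V_J(y,z)$ be the maximum of $H_J$ for end values $y,z$. Take a dyadic $r\in[a,\frac12]$, let $J=[0,r]$ and suppose $|y|\le r$. For each $w$,
$$|V_J(y,w)-V_J(0,w)|\le|w|+r+2rO_J(\ell_w),$$
where $\ell_w$ runs from $0$ to the multiple of $r$ nearest $w$. By (2.1) the right side is at most $\Lambda|w|+C\Lambda'\Xi$, with
$$\Lambda=1+Cr\Theta(r),\qquad\Lambda'=r(1+\Theta(r))\log(1/r).$$
The same holds at the other end of $I$.

Suppose the best path with zero end values through $(r,w)$ and $(1-r,w')$ has deficit $d$. Lemma 2.4 gives $|w|+|w'|\le Cr^{1/4}(\Xi+d)^{1/2}$. Maximizing over $w,w'$, we obtain, uniformly for $|y|,|z|\le r$,
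$$|V_I(y,z)-V_I(0,0)|\le\sup_{d\ge0}\big[C\Lambda r^{1/4}(\Xi+d)^{1/2}-d\big]+C\Lambda'\Xi.$$
For the lower bound only $d=0$ is used. The supremum of $|H_I(\ell)|$ over $\|\ell\|\le r$ has $\psi$-norm at most $C\sqrt r$. Thus
$$\omega(r)\le C\Lambda^2r^{1/4}+C\Lambda'.$$

It remains to bound $\Theta$. Covering $\{\|\ell\|\le1\}$ by $Cr^{-2}$ balls of radius $r$ gives
$$\Theta(1)\le C(1+r\Theta(r))^2\log^2(1/r).$$
Fix a dyadic $r_0\le\frac12$ with $C(1+C_0)^2\log^2(1/r_0)\le C_0/r_0$. Use $r=\max(a,r_0)$, rescaling, and induction on $m$. The conclusion is that $\Theta\le C_0/r_0$ at all scales. □

We now record the properties that survive a passage to the limit. For an interval $I$ with halves $I_1,I_2$, let $\ell_1,\ell_2$ be the two linear pieces of $\ell+b\tau_I$. Put
$$R_I(\ell\mid b)=N_I(\ell+b\tau_I)-N_I(\ell)-2b^2/|I|+R_{I_1}(\ell_1)+R_{I_2}(\ell_2).$$
The *data over* $J$ are the $N_I$ and $R_I$, as functions on lines, for dyadic $I\subset J$.

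**2.7. Definition.** A *regular family* with cutoff $a\ge0$ consists of a noise and of continuous random functions $R_I$ on lines, for dyadic $I$ with $|I|\ge a$. The noise is as above if $a>0$, and is $W$ if $a=0$. We require the following.

(i) $R_I(\ell)=\max_bR_I(\ell\mid b)$ when $|I|\ge2a$.

(ii) Data over nonoverlapping intervals are independent. Their law is invariant under shearing by a line, and under translation from one dyadic interval to another of the same length.

(iii) With $l=|I|$ and $\mu(l)=\mathbb ER_I(0)$, for $p\ge1$ and $a/l\le r\le1$,
$$\|R_I(0)-\mu(l)\|_p\le C(lp^{3/4}+ap),\qquad \Big\|\sup_{\|\ell\|_I\le rl}|R_I(\ell)-R_I(0)|\Big\|_\psi\le Clr^{1/4}.$$

All three models give regular families. A family stays regular when it is *normalized* by subtracting $|I|\mu(1)$ from each $R_I$.

**2.8. Lemma.** *In a regular family let $l=|I|\ge2a$. Then $|\mu(l)-2\mu(l/2)|\le Cl$. For each line $\ell_0$ there is a function $X_I(\ell_0)$ of the data over $I$, with $\psi$-norm at most $C$, such that*
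$$|R_I(\ell)-\mu(l)|\le lX_I(\ell_0),\qquad R_I(\ell)-R_I(\ell\mid b)\ge b^2/l-lX_I(\ell_0)$$
*for all $b$ and all $\|\ell-\ell_0\|_I\le l$.*

*Proof.* Take $l=1$ and $\ell_0=0$. By (2.1), (2.3) and (iii),
$$|R_I(\ell\mid b)-2\mu(\tfrac12)+2b^2|\le\Xi+C|b|$$
for all such $\ell$ and $b$. Each assertion follows from this and (i). □

**2.9. Lemma.** *Along a fine sequence of models, every subsequence has a further subsequence on which the noise and the normalized family converge in distribution. Each limit is a normalized regular family with cutoff zero.*

*Proof.* Lemma 2.8 bounds the normalized means at each fixed level. Property (iii) and (2.1) give stochastic equicontinuity. Properties (ii) and (iii) and the means pass to the limit. The display in the last proof confines the maximizing $b$ to a tight range, both before and after the limit. So (i) passes too. □

The *geodesic* of a regular family starts from the zero line on $[0,1]$. It chooses the smallest maximizing $b$ in (i), and then repeats this on each half. It produces a chord $\ell_I$ over each dyadic $I\subset[0,1]$ down to the cutoff. A *grid line* for $I$ has end values in $|I|\mathbb Z$. Let $\bar\ell_I$ be the grid line obtained by rounding $\ell_I$. Write $\operatorname{av}_k$ for an average over the intervals of level $k$ in $[0,1]$.

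**2.10. Lemma.** *Let $2^{-k}\ge2a$. Let $V_I(\cdot)$ be nonnegative random functions on grid lines, independent for different $I$ of level $k$. If $\mathbb E\exp(\lambda V_I(\ell_0))\le e$ for all $I$ and $\ell_0$, then*
$$\mathbb E\operatorname{av}_kV_I(\bar\ell_I)\le C/\lambda.$$

*Proof.* Let $q$ be the probability mass function of the vector $\bar\ell=(\bar\ell_I)$, and let $2^kh_k$ be its Shannon entropy. Summing over the possible values of the vector gives
$$\mathbb E\Big[q(\bar\ell)\exp\Big(\lambda\sum V_I(\bar\ell_I)\Big)\Big]\le\exp(2^k).$$
Jensen's inequality yields the assertion with $1+h_k$ in place of $C$. In particular $\mathbb E\operatorname{av}_kX_I(\bar\ell_I)\le C(1+h_k)$.

By Lemma 2.8 the chosen $b$ satisfies $b^2\le|I|^2X_I(\bar\ell_I)$. Given the rounding at level $k$, each old knot has boundedly many possible roundings at level $k+1$. Each new knot lies within $C(1+X_I(\bar\ell_I))$ grid steps of a known point. An integer variable with absolute mean $u$ has entropy at most $C+\log(1+u)$. Hence
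$$2h_{k+1}\le h_k+C+\log(1+h_k).$$
Since $h_0=0$, the $h_k$ are bounded. □

## 3. Uniqueness of the limit

**3.1. Theorem.** *Let $(W,R')$ be a normalized regular family with cutoff zero. Let $R^m$ be the normalized polygonal family with cutoff $2^{-m}$ built from the same $W$. Then $R^m_I\to R'_I$ in probability, uniformly on compacta, for each $I$.*

Thus there is exactly one such $R'$, and it is a function of $W$. By Lemma 2.9, every fine sequence of models converges to it.

Pass to a subsequence along which $(W,R^m,R')$ converges in distribution to a triple $(W,R'',R')$. Property (ii) holds jointly for all these triples. It is enough to prove that $R''=R'$.

With $R$ standing for $R^m$ or $R''$, put
$$\Delta_I(\ell)=\big(R_I(\ell)-R'_I(\ell)\big)/|I|.$$
Let $d_k$ be its mean at level $k$, so that $d_0=0$. Along the geodesic of $R$, the chosen $b$ attains the maximum in (i) for $R$, and it gives a lower bound for $R'$. The noise terms cancel, so
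$$\Delta_J(\ell_J)\le\text{the average of }\Delta_I(\ell_I)\text{ over the }I\subset J\text{ at any finer level}.\tag{3.2}$$
Along the geodesic of $R'$ the inequality is reversed. Take $J=[0,1]$ in both inequalities and apply Lemmas 2.8 and 2.10. Uniformly in $m$ and $k<m$,
$$|d_k|\le C,\qquad \mathbb E\operatorname{av}_k|\Delta_I(\ell_I)|\le C.\tag{3.3}$$

So $\Delta$ behaves along a geodesic like an $L^1$-bounded submartingale, and it cannot oscillate at many scales. We show that any randomness in $\Delta$ on a fixed line would make it oscillate. First we need a bound that is uniform in the end values.

**3.4. Lemma.** *In the polygonal model on $[0,1]$, every path with chord $\ell$ and deficit $d$ satisfies $\|g\|_*^2\le\Xi+Cd+C\log(2+\|\ell\|)$.*

*Proof.* For $|I|\ge2a$, Lemma 2.8 gives $b_I(g)^2\le|I|d+|I|^2X_I$. Here $X_I$ is evaluated at the rounded chord of $g$ over $I$. By (2.1),
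$$X_I\le\Xi+C\log(2/|I|)+C\log(2+\|g\|).$$
Divide by $|I|^{1/2}$ and take the supremum over $I$. Finally use $\|g\|\le\|\ell\|+C\|g\|_*$ and absorb the last term. □

**3.5. Lemma.** *For $R=R''$ and $I$ of level $k$, $\Delta_I(0)-d_k\to0$ in probability as $k\to\infty$.*

*Proof.* Suppose not. In view of the moment bounds, there are $\delta>0$ and infinitely many *bad* levels. At each of them, two independent copies of $\Delta_I(0)$ differ by more than $\delta$ with probability more than $\delta$. Any finite set of bad levels is also bad for $R^m$ when $m$ is far enough along the subsequence. We work with such an $R^m$. The constants chosen below depend on $\delta$, but not on $m$ or on the level.

Let $h$ be the almost surely unique polygonal maximizer of $H_{[0,1]}$ with zero end values. Its chords form the geodesic. By Lemma 2.10 there is a constant $q>0$ with this property: if the $V_I$ are indicators of events of probability at most $q$, then $\mathbb E\operatorname{av}_kV_I(\bar\ell_I)\le\frac12$.

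*Step 1: patterns.* By (iii) and (3.3), we can choose $M$ large and $\eta_0<1$ small so that the following holds. For distinct intervals $I,I'$ at a bad level and any line $\ell_0$, with probability at least $\delta/2$,
$$|\Delta_I(\ell)|\le M,\quad|\Delta_{I'}(\ell')|\le M,\quad|\Delta_I(\ell)-\Delta_{I'}(\ell')|\ge\delta/2\tag{3.6}$$
whenever $\|\ell-\ell_0\|_I$ and $\|\ell'-\ell_0\|_{I'}$ are at most $2\eta_0|I|$. Choose $Q=2^j$ with $(1-\delta/2)^{Q/4-1}\le q/2$.

Let $k\ge j$ be bad. Fix an interval $J$ of level $k-j$ and a grid line $\ell_0$ for $J$. Rescale and shear so that $J=[0,1]$ and $\ell_0=0$. Put $\eta=\eta_0/Q$, and number the $Q$ subintervals of $J$ at the bad level from left to right.

For $1\le i<Q/4$, let $E_i$ be the event just described for subintervals $4i-2$ and $4i$. These events are independent, so at least one occurs with probability at least $1-q/2$. Say that $J$ has a *gap* if (3.6) holds for the chords of $h$ over some two of its subintervals.

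*Step 2: steering.* Choose $B$ so that both of the following hold with probability at least $1-q/4$.

(a) For all end values in $[-1,1]$, the best path on $J$ that vanishes at $1/Q,\dots,(Q-1)/Q$ has deficit at most $B$.

(b) The variable $\Xi$ of Lemma 3.4, for $J$, is at most $B$.

For (a), use (2.3), (iii), and the bound $|\mu(1)-Q\mu(1/Q)|\le Cj$ from Lemma 2.8.

Consider a path on $J$ with deficit at most $4B$ that visits $[-1,1]$ at two points at least $1/Q$ apart. Its chord has norm at most $CQ(1+\|g\|_*)$. Under (b), both that norm and $\|g\|_*$ are therefore bounded by a constant $B_1$. Choose $w<1/(2Q)$ so small that every such path varies by at most $\eta/8$ over intervals of length $w$.

Fix $i$. Attach a *window* of length $w$ to each of the four endpoints of subintervals $4i-2$ and $4i$, on the outside of those subintervals. Define
$$U(x,y)=\frac{4B}{w}\,\mathbf 1\{x\text{ lies in a window}\}\,(1-|y|/\eta)^+,\qquad \Psi(g)=\int U(x,g(x))\,dx.$$
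Adding the square integrable function $\psi_i=\partial U/\partial y$ to the white noise adds $\Psi(g)$, up to a constant, to the value of every path. Choose $B_2$ so that with probability at least $1-q/4$,

(c) $|W(\psi_i)|\le B_2$ for all $i$.

Let $F$ be the set of noise configurations for which (a), (b) and (c) hold and $\bar\ell_J=\ell_0$. Take a configuration in $F$, and let $\tilde h$ be the maximizer after $\psi_i$ is added.

Replacing $h$ on $J$ by the path in (a) costs at most $B$ and earns $\Psi\ge14B$. Since $\Psi\le16B$, it follows that $\Psi(\tilde h)\ge13B$, and that $\tilde h$ has deficit at most $3B$ for the original noise. Three windows yield at most $12B$, so $|\tilde h|<\eta$ somewhere in each of the four. By the choice of $w$, we have $|\tilde h|\le2\eta$ at all four endpoints. Also the chord of $\tilde h$ over $J$ has norm at most $B_1$.

Consequently, on the event $\{W-\psi_i\in F\}\cap E_i$, the interval $J$ has a gap and $\|\ell_J-\ell_0\|\le B_1$.

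*Step 3: counting.* The noise over the windows is independent of the remaining noise and of $E_i$, taken together. The Cameron–Martin formula and (c) give
$$\mathbb P(\{W-\psi_i\in F\}\cap E_i)\ge\exp(-B_2-\tfrac12\|\psi_i\|_2^2)\,\mathbb P(\{W\in F\}\cap E_i).$$
Sum over $i$ and over all grid lines $\ell_0$. At most $Q(2B_1+1)^2$ of the events on the left can occur together. So the probability of a gap is at least a positive constant times the probability that (a), (b), (c) and some $E_i$ all hold at the random line $\bar\ell_J$.

At a fixed line those conditions depend only on the data over $J$, and they fail with probability at most $q$. By the choice of $q$,
$$\operatorname{av}_{k-j}\mathbb P(J\text{ has a gap})\ge c(\delta)>0.$$

Let $\chi(x)=x+\sqrt{1+x^2}$, which is positive, increasing and strictly convex. By (3.2) and Jensen's inequality, $\mathbb E\operatorname{av}_k\chi(\Delta_I(\ell_I))$ is nondecreasing in $k$. A gap makes Jensen's inequality strict by a fixed amount. So this expectation grows by at least some $c'(\delta)>0$ between levels $k-j$ and $k$. Enough bad levels, spaced at least $j$ apart, contradict (3.3). □

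*Proof of Theorem 3.1.* Take $R=R''$. For $I$ of level $k$ put
$$V_I(\ell_0)=\sup\{|\Delta_I(\ell)-d_k|:\|\ell-\ell_0\|_I\le|I|\}.$$
Lemma 3.5 and (iii) show that $V_I\to0$ in probability as $k\to\infty$. Covering by $Cp^2$ balls of relative radius $1/p$, property (iii) also gives $\|V_I\|_p\le Cp^{3/4}$. Hence $\mathbb E\exp(\lambda V_I)\to1$ for every $\lambda$.

Apply Lemma 2.10 to both geodesics, and use (3.2) and its reverse. The result is
$$\limsup_k\mathbb E|\Delta_{[0,1]}(0)-d_k|\le C/\lambda.$$
So $\Delta_{[0,1]}(0)$ is constant. By shearing, rescaling and continuity, $\Delta_I\equiv d_k$ for every $I$ of level $k$. Property (i) forces $d_k=d_{k+1}$, and $d_0=0$. □

## 4. Limit theorems for the arg max

Let $T$ be a power of two and let $\lambda\in\{0,1\}$. Put
$$Z_T(g)=H_{[-T,T]}(g)-\frac\lambda2\int_{-T}^Tg^2.$$
A path is *$d$-optimal* if it comes within $d$ of maximizing $Z_T$ among paths with the same end values. Write $[g]$ for the sum of $\|g\|$ and its Hölder constant of order $1/4$.

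Suppose $g$ is $d$-optimal with zero end values, and $h$ maximizes $H$ with zero end values. Then $g$ has deficit at most $d+T\|h\|^2$. Lemma 2.4, rescaled and applied to both paths, gives
$$[g]^2\le CT^4(\Xi+d).\tag{4.1}$$

**4.2. Theorem.** *In the polygonal model, the maximizer of $Z_T$ with zero end values converges uniformly in probability, as $a\to0$, to a limit $\zeta_T$. Along every fine sequence of models the corresponding maximizers converge in distribution to $\zeta_T$, jointly in $T$.*

With $\lambda=0$ and the lattice model, this gives the scaling limit of the minimizing curves of Otto, Palmieri and Wagner along dyadic system sizes.

*Proof.* Fix $x$. For $|t|\le1$ let
$$M(t)=\max[Z_T(g)+tg(x)]-2T\mu(1),$$
the maximum being over paths with zero end values. Let $G_x$ be the path that represents evaluation at $x$ for the inner product $\int(g'h'+\lambda gh)$. Shearing by $tG_x$ shows that
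$$\mathbb EM(t)=\mathbb EM(0)+\tfrac12t^2G_x(x),\qquad G_x(x)\le T.$$
For $t>0$, every $d$-optimal path with zero end values satisfies
$$\frac{M(0)-M(-t)-d}t\le g(x)\le\frac{M(t)-M(0)+d}t,\tag{4.3}$$
and this interval has mean length at most $tT+2d/t$. Since (4.1) gives tightness, it is enough to prove joint convergence of the variables $M(t)$.

Define $M_k(t)$ like $M(t)$, but replace $g$ by its level $k$ interpolant in the terms $\int g^2$ and $g(x)$. The argument for (4.1) shows that $[g]=O_p(1)$ for the maximizers of both problems, uniformly in $k$ and in the model. Thus $M(t)-M_k(t)=O_p(2^{-k/4})$.

Given the knot values at level $k$, the best value of $H-2T\mu(1)$ is
$$\sum_I\big[H_I(\ell_I)+R_I(\ell_I)-|I|\mu(1)\big],$$
where the $\ell_I$ join those values. Restrict the knot values to a large compact set. Off an event of small probability, $M_k(t)$ is then a continuous function of the noise and the normalized family. Theorem 3.1 now gives both assertions. □

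From now on $\lambda=1$. The end values are forgotten exponentially fast.

**4.4. Theorem.** *As $T\to\infty$, $\zeta_T$ converges in probability, uniformly on compacta, to a process $\zeta$. Take a fine sequence of Poisson models, powers of two $S_n\to\infty$, and numbers $d_n\to0$. Suppose that, with probability tending to one, $g_n$ is $d_n$-optimal on $[-S_n,S_n]$ and $|g_n(\pm S_n)|\le e^{S_n/4}$. Then $g_n\rightsquigarrow\zeta$.*

*Proof.* In a Poisson model, $Z_T(g\vee h)+Z_T(g\wedge h)=Z_T(g)+Z_T(h)$. Let $g$ be $d$-optimal with end values in $[-u,u]$, and let $h$ be a maximizer with both end values $u$. Then $g\vee h$ is $d$-optimal with end values $u$.

Put $\phi(x)=u\cosh x/\cosh T$. Since $\phi''=\phi$, the path $g\vee h-\phi$ is $d$-optimal with zero end values for the noise sheared by $\phi$. Arguing likewise from below, we get
$$-\phi+g_-\le g\le\phi+g_+.\tag{4.5}$$
Here $g_+$ and $g_-$ do not depend on $g$. They have the laws of the upper and lower envelopes, respectively, of the $d$-optimal paths with zero end values.

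Take $u=e^{T/4}$ and $d\le1$. By (4.1) and (4.5), $|g|\le2+CT^2\Xi^{1/2}$ on $[-T/2,T/2]$. This is at most $e^{T/8}$, except on an event of probability at most $C\exp(-ce^{T/8})$. Restriction to a subinterval preserves $d$-optimality, so we may halve repeatedly. For $S>T$, consider all paths that are $1$-optimal on $[-S,S]$ with end values bounded by $e^{S/4}$. They all satisfy
$$\|g\|_{[-T,T]}\le e^{T/4},\quad\text{except with probability }C\exp(-ce^{T/4}).\tag{4.6}$$

Such a path, if it is $d$-optimal, then obeys (4.5) on $[-T,T]$. So does the maximizer with zero end values. Fix a compact interval and let $T$ be large. By (4.3) with $t=\sqrt d$, the width of the band (4.5) has mean at most $Ce^{-3T/4}+CT\sqrt d$ at each point of the interval. By (4.1) its Hölder constant is $O_p(T^2)$. So the width tends to zero in probability, uniformly on the interval, as $d\to0$ and then $T\to\infty$.

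Apply this first to the maximizer with zero end values on $[-S,S]$. With Theorem 4.2, it shows that $\zeta_T$ is Cauchy in probability. Then apply it to $g_n$. □

*Proof of Theorem 1.2.* Convergence has been proved, and symmetry is inherited from the polygonal model. Theorem 4.4 applies both to maximizers over growing intervals and to their translates, restricted to somewhat smaller intervals. The Poisson model is translation invariant, so $\zeta$ is stationary. Bounds (4.1) and (4.6) show that each moment of $\zeta_T(0)$ is bounded in $T$.

For the density, work in the polygonal model with $h=\zeta_{T,m}$ and $x=0$. The maximizer for $M(t)$ has the law of $h+tG_0$. For smooth, compactly supported $\psi$, Gaussian integration by parts gives
$$\mathbb E[W(\psi)M(t)]=\mathbb E\int\!\!\int_0^{h(x)+tG_0(x)}\psi(x,y)\,dy\,dx.$$
Differentiation at $t=0$, which is justified by (4.1), yields
$$\int G_0(x)\,\mathbb E\psi(x,h(x))\,dx=\mathbb E[W(\psi)h(0)]\le\|\psi\|_2\|h(0)\|_2.$$
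Take $\psi(x,y)=\psi_0(x)\chi(y)$ with a fixed nonzero $\psi_0\ge0$. Let $m\to\infty$ and then $T\to\infty$, so that $G_0\to\frac12e^{-|x|}$. By stationarity, $\mathbb E\chi(\zeta(0))\le C\|\chi\|_2$ for every test function $\chi$. Hence $\zeta(0)$ has a density in $L^2$. □

## 5. Boundaries as graphs

We return to the main theorem and drop the subscript from $\gamma,L,\sigma,t$ and $A$. Constants may now depend on the sampling law, on $K$, and on the constants in the hypotheses. A quantity is *small* if it is $O(n^{-c})$ and *moderate* if it is $O(\log^Cn)$. Assertions hold on events whose probability tends to one. Put
$$s=\sigma/L=(v/n\gamma^2)^{1/3},\qquad\rho=n^{-1/2}/\sigma.$$
By (iii), $L$, $s$ and $\rho$ are small and $L/s$ is bounded.

**5.1. Lemma.** *Consider a Poisson process, or an independent sample, in a square of side at most $n$. Suppose the marks are bounded by one and the intensity is at most $\Lambda\in[1,n^2]$. Let $\nu$ be the centered marked counting measure. Then every square of side $\Lambda^{-1/2}$ holds at most $C\log n$ points. Every Jordan domain $D$ with boundary length $P\ge\Lambda^{-1/2}$ satisfies $|\nu(D)|\le C\sqrt\Lambda\,P\log^2n$.*

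*Proof.* Use nested grids with sides $l=2^j\Lambda^{-1/2}$. Bernstein's inequality gives the count. It also gives $|\nu|\le C\sqrt\Lambda\,l\log n$ on all grid squares.

Split $D$ into maximal grid squares and a remainder covered by smallest squares that meet its boundary. The parent of a maximal square meets the boundary, so at most $CP/l$ squares of side $l$ are used. There are $O(\log n)$ sizes. □

In particular $|f_n|\le C\log n$ near $\xi_0$. For all functions $w$ of bounded variation supported near $\xi_0$,
$$\Big|\int w(f_n-f)\Big|\le\vartheta\gamma\int|Dw|,\qquad\vartheta=Cn^{-1/2}\gamma^{-1}\log^2n,\tag{5.2}$$
and $\vartheta$ is small. For a Jordan domain, average the lemma over translates and use $|\mathbb Ef_n-f|\le Cn^{-1/2}$. If the boundary is shorter than $n^{-1/2}$, use the bound on $|f_n|$ instead. The general case follows from the coarea formula and from the decomposition of planar sets of finite perimeter into Jordan domains, with additive perimeter [Ambrosio, Caselles, Masnou and Morel (2001)].

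The next lemma is a crude flatness estimate. Ried and Wagner (2024) study the flatness of related random curves in much finer detail.

**5.3. Lemma.** *Let $r=Ln^{c_0}$, with $c_0>0$ sufficiently close to zero. In the rectangle $|x|\le r/4$, $|y|\le r$, the set $A$ is the region below the graph of a function $\hat g$ with small slope and $|\hat g|\le100L$.*

*Proof.* Choose $c_0$ so that $n^{4c_0}(\vartheta+L)$ is small. In the square $|x|,|y|\le2r$, the set $A_0=\{f>t\}$ is the region below a graph $g_0$. There $g_0/L$ is small, $|g_0'|\le Cr$, and
$$f-t=-(\beta+\text{small})(y-g_0(x)).$$
Because $f_n$ is bounded, $\partial A$ consists locally of disjoint $C^1$ curves [Maggi (2012), Theorems 21.8 and 28.1]. By the first variation their curvature is at most $C\gamma^{-1}\log n$. So the tangent turns by a small angle along an arc of length $n^{-1/2}$.

*Confinement.* Suppose that a point of the square $|x|,|y|\le r$ with $y<-100L$ is not interior to $A$. For $u\le L$, let $D_u$ be the part outside $A$ of the disc of radius $u$ about that point. Let $m(u)>0$ be its area. On this disc $f-t\ge49\beta L$. Comparing $A$ with $A\cup D_u$ and using (5.2) gives, for almost all $u$,
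$$49\beta L\,m+(1-\vartheta)\gamma\operatorname{Per}(D_u)\le2\gamma m'.$$
By the isoperimetric inequality, $(\sqrt m)'\ge\frac12+49\sqrt m/(4L)$. Hence $\sqrt{m(L)}\ge49L/16$, which exceeds $\sqrt\pi L$. This contradiction and its mirror image confine $\partial A$ to $|y|\le100L$, with $A$ below and its complement above.

*Length.* Let $j(x)$ be the length of the vertical section of $A\triangle A_0$ in the square. Let $P$ be the perimeter of $A$ in $D=(x_1,x_2)\times(-r,r)$. Then $P\ge x_2-x_1$. Replacing $A$ by $A_0$ in $D$ gains at least $c\beta\int j^2$ in signal. By (5.2), for almost all $x_1,x_2$,
$$P-(x_2-x_1)+L^{-2}\int_{x_1}^{x_2}j^2\le C\big[(\vartheta+r^2)r+j(x_1)+j(x_2)\big].$$
Taking $x_1,x_2$ near $-r,r$ shows that $\int j^2\le CL^3$. We may therefore choose $x_1<-r/2$ and $x_2>r/2$ at which $j/L$ is small and the vertical lines meet $\partial A$ transversally. Then $P\le x_2-x_1+\theta^4L$ for some small $\theta$ with $\theta^2\ge\vartheta$.

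One boundary curve must cross $D$ from left to right. The others have total length at most $\theta^4L$, so any that reach $|x|\le r/4$ are closed loops.

If $w$ is supported in a subset of the strip $|y|\le100L$ of diameter at most $\theta^2L$, then (5.2) and $|f-t|\le CL$ give
$$\Big|\int w(f_n-t)\Big|\le C\theta^2\gamma\int|Dw|.\tag{5.4}$$
Removing an innermost loop would therefore increase $\Gamma_n$. So there are no loops.

*Slope.* Take an arc of the crossing curve with length $l\le\theta^2L$ and chord length $l'$. Let $w$ be the winding number of the closed curve formed by the arc and the chord. Choose its sign so that $\mathbf 1_A+w$ has no jump across the arc.

Apply the coarea formula to $\mathbf 1_A+w$. By (5.4), truncating this function to $\{0,1\}$ can only improve the criterion. Optimality of $A$ then gives $\gamma(l-l')\le|\int w(f_n-t)|$, so that $l'\ge(1-C\theta^2)l$. It follows that the chord of either half of the arc is within an angle $C\theta$ of the chord of the whole.

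For $l=\theta^2L$, the bound on $P$ shows that the chord is within an angle $C\theta$ of the positive $x$ direction. Halving $O(\log n)$ times brings us to length $n^{-1/2}$. So every tangent makes a small angle with that direction. □

*Proof of the main theorem.* Measure $x$ in units of $L$ and $y$ in units of $\sigma$. Measure $\Gamma_n$ in units of
$$\gamma s^2L=\beta\sigma^2L=(v\sigma L/n)^{1/2}.$$
The boundary becomes $g(x)=\hat g(Lx)/\sigma$. For moderate $x$, the true level curve differs by a small amount from
$$q(x)=-z-\tfrac12\kappa(L/s)x^2,\qquad z=\frac{t-f(\xi_0)}{\beta\sigma}.$$
Let $S\ge1$ be moderate, and write $\Phi_h(S)=\int_{-S}^S(h^2+h'^2)$. Consider paths $h$ in the rectangle of Lemma 5.3 that agree with $g$ outside $[-S,S]$. Up to a constant, the criterion for such a path is
$$N^n(h)-\int\frac{\sqrt{1+s^2h'^2}-1}{s^2}-\frac12\int(1+\text{small})(h-q+\text{small})^2,\tag{5.5}$$
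where $N^n$ is the contribution of $f_n-f$. The first integral is at most $\frac12\int h'^2$. For $h=g$ it equals that bound up to a small relative error.

In the new units the intensity is of order $n\sigma L$, and each point has weight $Y_i(vn\sigma L)^{-1/2}$. Lemma 5.1 therefore bounds $|N^n(h)|$ by a moderate multiple of $1+\Phi_h(S)^{1/2}$.

*Energy.* Compare $g$ with its product by a cutoff that vanishes on $[-S,S]$ and equals one outside $[-S-1,S+1]$. From (5.5),
$$\Phi_g(S+1)\le C[\Phi_g(S+1)-\Phi_g(S)]+\text{moderate}.$$
That is, $\Phi_g(S)\le(1-c)\Phi_g(S+1)+\text{moderate}$. Lemma 5.3 gives $\Phi_g(\log^3n)\le n^C$. Iterating downward shows that $\Phi_g(\log^2n)$ is moderate. From now on let $S$ be a power of two between $\log n$ and $2\log n$.

*Noise.* Consider the Poisson process with intensity $n\,d\xi\,p_{\xi_0}(dm)$, expressed in the new units. With $\bar p$ the total mass of $p_{\xi_0}$, it defines a Poisson model with $\varepsilon^{-2}=n\bar p\sigma L$ and marks $m(\bar p/v)^{1/2}$. Take $\pi$ to be the vertical marginal of $K$, scaled by $\rho$. These models form a fine sequence, and $\varepsilon/\rho=(s/\bar p)^{1/2}$ is small.

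We claim that the noise $N$ of this model can be coupled to the sample so that
$$N^n(h)-N^n(g)=N(h)-N(g)+\text{small},\tag{5.6}$$
uniformly over the competitors $h$ whose $\Phi_h(S)$ is below any given moderate bound.

First replace $n$ by a Poisson sample size. Then, in a square of original side $Cr$, replace $p_\xi$ by $p_{\xi_0}$, retaining the common part of the two intensities. By (i), the added and deleted points have small intensity relative to the sample. Lemma 5.1 shows that their centered contributions are small. The change in sample size, and the difference $\mathbb Ef_n-f$, alter the mean density by $O(n^{-1/2}\log n)$. They contribute a moderate multiple of $\rho$.

It remains to remove the horizontal blur, which has radius $s\rho$. Only a difference is at issue, so extend both paths as constants outside $[-S,S]$. Removing the blur changes the contribution of a point $(x_j,y_j)$ to the region below $h$ by at most
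$$\frac{C\varepsilon}\rho\int|h'(x)|\,\mathbf 1\{|x-x_j|\le s\rho,\ |h(x)-y_j|\le\rho\}\,dx.$$
For each $x$, at most $C\log n$ points satisfy the two constraints. So the total change is small, for $h$ and likewise for $g$. The compensator of the difference is a multiple of $\int(h-g)$, and it does not change. This proves (5.6).

*Conclusion.* Let $h$ maximize
$$\tilde Z(h)=N(h)-\tfrac12\int h'^2-\tfrac12\int(h-q)^2$$
on $[-S,S]$, with the end values of $g$. The function $\phi=q-\kappa L/s$ solves $\phi-\phi''=q$. For given end values, $\tilde Z(h)$ therefore differs by a constant from $Z_S(h-\phi)$ computed with the noise sheared by $\phi$.

By (4.1) and (4.5), $\|h\|$ is moderate. Lemma 5.1 and the inequality $\tilde Z(h)\ge\tilde Z(g)$ then show that $\Phi_h(S)$ is moderate. Since $h$ cannot beat $g$ in (5.5), equation (5.6) gives $\tilde Z(h)\le\tilde Z(g)+\text{small}$.

Thus $g-\phi$ is $d_n$-optimal on $[-S,S]$ for the sheared noise, with $d_n$ small, and it has moderate end values. Theorem 4.4 gives $g-\phi\rightsquigarrow\zeta$. Because $L^2=\gamma/\beta$, this is the assertion. □

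## 6. Applications

**6.1. Example (excess mass).** Take $Y_i\equiv1$, so that $f$ is the sampling density. Suppose that $f$ is three times continuously differentiable near $\xi_0$, with $f(\xi_0)=t>0$ and nonzero gradient. Then (i) and (ii) hold with $v=t$. For $\gamma_n=cn^{-2/7}$, the outward displacement of the estimated contour satisfies
$$n^{2/7}\hat g_n(0)\rightsquigarrow t^{1/3}c^{-1/6}\beta^{-1/2}\zeta(0)-c\kappa/\beta.$$
The exponent $2/7$ is the minimax exponent for twice differentiable contours [Tsybakov (1997)]. Nothing is assumed about the shape or the number of components of the level set.

**6.2. Example (maximum score).** Let $Y_i=\pm1$ and $t=0$. Then $\Gamma_n$ is a blurred form of Manski's score, maximized over all classification regions with a charge for perimeter. Let $p$ be the density of $\xi_i$, and let $\eta(\xi)=\mathbb P(Y_i=1\mid\xi_i=\xi)$. Suppose that both are three times continuously differentiable near a point where $\eta=\frac12$, $p>0$ and $\nabla\eta\ne0$. The main theorem applies with $v=p$ and $\beta=2p|\nabla\eta|$ evaluated there. The limit process is the same as for density contours.

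**6.3. Example (total variation).** We prove Corollary 1.3 by a planar form of Groeneboom's (1985) switching argument. For every $t$, the set $\{\hat u_n>t\}$ is a local maximizer of $\Gamma_n(\cdot,t)$ [Chambolle, Caselles, Cremers, Novaga and Pock (2010)]. Fix $z$ and take
$$t_n=f(\xi_0)-\kappa\gamma_n+\beta\sigma_nz.$$
This is allowed because $\gamma_n=O(\sigma_n)$. The main theorem gives $\hat g_n(0)/\sigma_n\rightsquigarrow\zeta(0)-z$.

If $\hat g_n(0)>0$, then $\hat u_n>t_n$ almost everywhere near $\xi_0$, so $\hat u_n(\xi_0)\ge t_n$. If $\hat g_n(0)<0$, then $\hat u_n(\xi_0)\le t_n$. Since $z$ is arbitrary and $\zeta(0)$ has a density, the corollary follows. □

When $\gamma_n=o(n^{-2/7})$ the bias is negligible. The quantiles of $\zeta(0)$, together with any consistent estimates of $\beta$ and $v$, then give asymptotically exact confidence intervals for $f(\xi_0)$. Theorem 1.2 shows that those quantiles can be approximated by simulating finite-dimensional problems.

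The proof gives no rate for that approximation, and we have no closed form for the law of $\zeta(0)$. Nor does it cover the anisotropic lattice form of total variation, penalties within logarithmic factors of $n^{-1/2}$, or dimensions above two.
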